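# Big Batch SGD: Linear Convergence from a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Big batch SGD uses enough samples to keep the gradient error below a fixed fraction of the sampled gradient. De, Yadav, Jacobs and Goldstein proved that it converges linearly under the Polyak-Łojasiewicz inequality. Their proof, like the shorter one obtained from the strong growth condition, first bounds the sampled gradient in terms of the true gradient. We remove this step. A difference of squares shows that the batch condition already bounds the quadratic term in the descent inequality by an expression that is affine in the noise. The theorem then follows from a four-line calculation that uses each hypothesis once. The calculation covers every stepsize in the original statement and gives a better constant.

## 1 Introduction

Consider the stochastic optimization problem

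$$
\min_{x\in\mathcal X}\ \ell(x):=\mathbb E_{z\sim p}[f(x;z)], \tag{1}
$$

where $\mathcal X\subseteq\mathbb R^d$ is convex and $p$ is a data distribution, possibly uniform on a finite dataset. The functions $f$ and $\ell$ are differentiable and need not be convex. Starting from $x_0$, stochastic gradient descent (SGD) with stepsize $\alpha$ draws batches $\mathcal B_t$ and sets

$$
x_{t+1}=x_t-\alpha g_t,\qquad g_t=\frac1{|\mathcal B_t|}\sum_{z\in\mathcal B_t}\nabla f(x_t;z). \tag{2}
$$

The big batch method of De et al. (2017) adjusts $|\mathcal B_t|$ to control the relative error of $g_t$. Their main result, Theorem 2 of the extended version, states that the expected optimality gap then contracts on every iteration, provided $\ell$ is smooth and satisfies the Polyak-Łojasiewicz (PL) inequality.

This paper gives a more direct proof of that theorem, with three features:

- It needs no auxiliary estimate. The theorem has four hypotheses, and each justifies one line of a single calculation.
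- It proves the full statement. It also allows the constant $\beta=1+\theta^2/(1-\theta)^2$ to be lowered to $1/(1-\theta^2)$, where $\theta$ is the relative error.
- At the recommended stepsize the noise term cancels identically, so in that case the proof does not use unbiasedness.

The best existing argument is already short, and the saving is correspondingly modest: one intermediate estimate and one use of a hypothesis. Section 3.1 writes that argument out for comparison.

### 1.1 Related work

The shortest earlier route we know goes through the *strong growth condition* $\mathbb E\|g_t\|^2\le\rho\,\mathbb E\|\nabla\ell(x_t)\|^2$. Schmidt and Le Roux (2013, Sections 5–6) derive a linear rate from a condition of this kind, using strong convexity only through the PL inequality. Vaswani et al. (2019, Theorem 4) state the PL version, and Bollapragada et al. (2018, Lemma 3.1) analyze adaptive sampling by first establishing strong growth. This route also yields the constant $1/(1-\theta^2)$, so we do not claim that constant as new.

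A second line of work treats errors that may be biased. Byrd et al. (2012) measure the error relative to the approximate gradient, as big batch SGD does. Friedlander and Schmidt (2012) use the cancellation of the gradient-error cross term at stepsize $1/L$. Ajalloeian and Stich (2020) prove PL rates for biased SGD.

The closest algebra is Lemma 2 of Li et al. (2021), which uses the polarization identity to eliminate the *inner product* from the descent inequality. Together with the batch condition, their lemma gives the last assertion of Theorem 1 below. We use the same identity in the opposite direction, to eliminate the *quadratic term*. This is what gives the whole range of stepsizes in one calculation. Our proof does not rely on any of these results.

## 2 Big Batch SGD

### 2.1 Preliminaries

Write

$$
v_t=\nabla\ell(x_t),\qquad e_t=g_t-v_t
$$

for the true gradient and the error. Big batch SGD fixes $\theta\in(0,1)$ and chooses each batch size so that

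$$
\mathbb E\|e_t\|^2\le\theta^2\,\mathbb E\|g_t\|^2. \tag{3}
$$

The batch is then sampled from $p$, so the gradient estimate is unbiased:

$$
\mathbb E[e_t\mid x_t]=0. \tag{4}
$$

As in the original analysis, the second moments in (3) are finite, the iterates lie in $\mathcal X$, and $\ell$ has a minimizer $x^\star$.

The symbol $\mathbb E$ may be read throughout either as the full expectation or as the expectation conditional on $x_t$. The proof is the same for both readings. The conditional conclusion implies the unconditional one by averaging over $x_t$.

### 2.2 Motivation

The obstacle to proving descent is the term $\|g_t\|^2$, which is quadratic in the noise. However, $g_t-e_t=v_t$, so

$$
\|g_t\|^2-\|e_t\|^2=\langle v_t,\,g_t+e_t\rangle .
$$

Condition (3) says exactly that the mean of the left side is at least $(1-\theta^2)\,\mathbb E\|g_t\|^2$. The right side is affine in the noise, like the other terms of the descent inequality. We can therefore collect all the noise into a single term and average it out once.

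## 3 Convergence Analysis

We use the same two assumptions as De et al., with constants $L,\mu>0$.

**Assumption 1 (smoothness).** For all $x,y\in\mathcal X$,

$$
\ell(y)\le\ell(x)+\langle\nabla\ell(x),y-x\rangle+\frac L2\|y-x\|^2 .
$$

**Assumption 2 (PL inequality; Polyak, 1963).** For all $x\in\mathcal X$,

$$
\|\nabla\ell(x)\|^2\ge2\mu\big(\ell(x)-\ell(x^\star)\big).
$$

The proofs of the results in this section are in the Supplementary Material.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and the iteration (2) satisfies (3) and (4). Let $b\ge1/(1-\theta^2)$ and $0\le\alpha\le2/(Lb)$. Then*

$$
\mathbb E[\ell(x_{t+1})-\ell(x^\star)]\le\Big(1-2\mu\Big(\alpha-\frac{L\alpha^2b}{2}\Big)\Big)\,\mathbb E[\ell(x_t)-\ell(x^\star)]. \tag{5}
$$

*For $\alpha=1/(Lb)$ the factor in (5) is $1-\mu/(bL)$, and in this case (5) holds even without (4).*

The theorem of De et al. asserts (5) for $b=\beta$ and $0\le\alpha<2/(L\beta)$, along with the special case $\alpha=1/(L\beta)$. Theorem 1 contains both assertions, because $(1-\theta)^2<1-\theta^2$ gives

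$$
\beta=1+\frac{\theta^2}{(1-\theta)^2}>1+\frac{\theta^2}{1-\theta^2}=\frac1{1-\theta^2}.
$$

### 3.1 Comparison to existing proofs

**The original proof.** De et al. first prove a descent lemma with an additive error term, using (4) to remove two cross terms. They then combine (3) with the reverse triangle inequality to bound $g_t$ in terms of $v_t$. A second use of (3) bounds $e_t$ in terms of $v_t$, and this bound is substituted into the lemma.

**The strong growth proof.** By (4) and then (3),

$$
\mathbb E\|g_t\|^2=\mathbb E\|v_t\|^2+\mathbb E\|e_t\|^2\le\mathbb E\|v_t\|^2+\theta^2\,\mathbb E\|g_t\|^2 .
$$

Solving this inequality gives

$$
\mathbb E\|g_t\|^2\le b\,\mathbb E\|v_t\|^2. \tag{6}
$$

A second calculation, that of Schmidt and Le Roux, then applies Assumption 1, uses (4) again to evaluate $\mathbb E\langle v_t,g_t\rangle$, substitutes (6), and applies Assumption 2.

**The present proof.** Our calculation has the same four steps as that second calculation. In place of (6) it substitutes the hypothesis (3) itself, with a difference of squares factored. The variance decomposition and the estimate (6) are not needed.

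| Proof | Uses of (3) | Uses of (4) | Auxiliary bounds on the size of $g_t$ or $e_t$ in terms of $v_t$ |
|---|---|---|---|
| De et al. | 2 | 2 | 2 |
| Strong growth | 1 | 2 | 1 |
| Appendix A | 1 | 1 | 0 |

The next proposition is not needed for Theorem 1. Part (a) shows that (6) is not hidden in our proof: it can be false in a case that the proof covers. Part (b) shows that every proof must use all four hypotheses. Part (c) shows that the lower bound on $b$ cannot be replaced by a smaller function of $\theta$.

**Proposition 1.** *Fix $\theta\in(0,1)$ and $L=\mu=1$.*

*(a) There is an iteration $x_{t+1}=x_t-g_t/\beta$ that satisfies Assumptions 1 and 2 and condition (3), but violates (6) with $b=\beta$.*

*(b) The statement that (5) holds with $b=\beta$ for all $0\le\alpha<2/\beta$ becomes false if any one of Assumption 1, Assumption 2, (3) or (4) is omitted.*

*(c) There is a problem satisfying all four hypotheses for which (5), with $b=1/(1-\theta^2)$, is an equality for every $\alpha$.*

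The last assertion of Theorem 1 is relevant because enlarging a batch until it passes a test can bias its gradient (Jastrzębski, 2026). Condition (3) remains a hypothesis, however, and we do not claim that an empirical test enforces it.

## 4 Conclusion

The big batch condition measures the error against the sampled gradient, and earlier proofs convert it into a bound involving the true gradient alone. That conversion is unnecessary. Written as a difference of squares, the condition can be substituted directly into the descent inequality, and linear convergence follows over the full range of stepsizes.

# Supplementary Material

## A Proof of Theorem 1

*Proof.* Drop the subscript $t$ from $v,g,e$, and put $c=L\alpha^2b/2\in[0,\alpha]$. Condition (3) reads

$$
(1-\theta^2)\,\mathbb E\|g\|^2\le\mathbb E\big[\|g\|^2-\|e\|^2\big]=\mathbb E\langle v,\,v+2e\rangle .
$$

Since $L\alpha^2/2\le c(1-\theta^2)$, we obtain

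$$
\begin{aligned}
\mathbb E[\ell(x_{t+1})-\ell(x_t)]
&\le-\alpha\,\mathbb E\langle v,\,v+e\rangle+\tfrac{L\alpha^2}{2}\,\mathbb E\|g\|^2
&&\text{by Assumption 1}\\
&\le\mathbb E\big\langle v,\ (c-\alpha)v+(2c-\alpha)e\big\rangle
&&\text{by (3)}\\
&=-(\alpha-c)\,\mathbb E\|v\|^2
&&\text{by (4)}\\
&\le-2\mu(\alpha-c)\,\mathbb E[\ell(x_t)-\ell(x^\star)]
&&\text{by Assumption 2.}
\end{aligned}
$$

Adding $\mathbb E[\ell(x_t)-\ell(x^\star)]$ to both sides gives (5). If $\alpha=1/(Lb)$, then $2c=\alpha$, so the factor is $1-\mu/(bL)$ and the third line holds without (4). ∎

All expectations above are finite. Indeed, $g$, $e$ and $v=g-e$ are square integrable, and Assumptions 2 and 1 then bound the nonnegative gaps at $x_t$ and $x_{t+1}$ by integrable quantities.

## B Proof of Proposition 1

*Proof.* All the examples come from one family. Take $\mathcal X=\mathbb R$, $x_0=1$, $\ell(x)=\lambda x^2/2$ with $\lambda>0$, and $g_t=z_t\lambda x_t$, where the $z_t$ are independent copies of a random variable $z$. When $\mathbb Ez=1$, this is SGD with batches of size one on $f(x;z)=z\lambda x^2/2$.

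Assumption 1, Assumption 2, (3) and (4) reduce, respectively, to

$$
\lambda\le1,\qquad\lambda\ge1,\qquad\mathbb E(z-1)^2\le\theta^2\,\mathbb Ez^2,\qquad\mathbb Ez=1 .
$$

Each iteration multiplies the expected gap by exactly

$$
R=\mathbb E(1-\alpha\lambda z)^2=1-2\alpha\lambda\,\mathbb Ez+\alpha^2\lambda^2\,\mathbb Ez^2 .
$$

Below, $\pm$ denotes a uniformly random sign.

(a) Take $\lambda=1$ and $z\equiv1/(1-\theta)$. Then $z-1=\theta z$, so (3) holds. But $\theta^2+(1-\theta)^2<1$, and hence $g_0^2/v_0^2=1/(1-\theta)^2>\beta$.

(b) The factor in (5) is $\gamma=1-2\alpha+\beta\alpha^2$. Each of the following examples satisfies the three remaining hypotheses and has $R>\gamma$. The first three use $\alpha=1/\beta$, for which $\gamma=1-1/\beta$.

- Without Assumption 1, take $\lambda=2\beta$ and $z\equiv1$. Then $R=1$.
- Without Assumption 2, take $\lambda=1/2$ and $z\equiv1$. Then $R=\gamma+1/(4\beta^2)$.
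- Without (3), take $\lambda=1$ and $z=1\pm\sqrt\beta$. Then $R=\gamma+1/\beta^2$.
- Without (4), take $\lambda=1$, $z\equiv1/(1+\theta)$ and $\alpha=\theta/\beta$. Then $1-z=\theta z$, so (3) holds, and
$$
R-\gamma>2\alpha(1-z)-\beta\alpha^2=\alpha\theta\Big(\frac{2}{1+\theta}-1\Big)>0 .
$$

(c) Take $\lambda=1$ and $z=1\pm\theta/\sqrt{1-\theta^2}$. Then $\mathbb Ez=1$, $\mathbb Ez^2=1/(1-\theta^2)=b$ and $\mathbb E(z-1)^2=\theta^2b$. All four hypotheses hold, and $R=1-2\alpha+b\alpha^2$ is the factor in (5). ∎
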